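# Existence of unbiased criteria for linear filter estimation with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Input noise moves the minimum of the mean squared error (MSE) away from the true filter. We ask whether some other expected loss, computed from a finite window of data, is minimized by the true FIR filter for all persistently exciting stationary inputs and all variances of independent white input and output noises. The answer is governed by the ripple λ, the ratio of the largest to the smallest value of the magnitude response. Suppose that a filter with at least two nonzero taps is known up to a gain in [1, G]. A weighted sum of error autocorrelations can be unbiased exactly when G < λ, and a loss quadratic in the data exactly when G < λ². Degree four suffices for every finite G, whereas no loss of polynomial growth is unbiased for all gains. We also construct a quartic criterion that, with a long enough window, is unbiased on any compact set of such filters, for inputs with bounded kurtosis and eigenvalue spread.

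*Keywords:* Error whitening criterion; Errors in variables; Total least squares; LMS; Consistent loss function

## 1. Introduction

A stochastic gradient algorithm such as LMS descends the expected value of an instantaneous loss. When the filter input is noisy, the squared error is the wrong loss, because its mean contains a noise term that grows with the weights. The usual remedies require information about the noise. Total least squares (TLS) and norm-constrained criteria make the noise term constant (Davila, 1994; Regalia, 1994; So, 2002), but need the ratio of the variances when both signals are noisy. Corrected losses subtract the noise term (Nakamura, 1990; Stefanski, 1989), and so need its size. The recent bias-compensated filters of Plaimer et al. (2026) estimate the input noise variance from a known output noise variance.

Consistent estimation without such information is possible by instrumental variables, the Frisch scheme or bias elimination (Guidorzi, Diversi, & Soverini, 2008; Söderström, 2007; Zheng, 2003), and finite-sample guarantees are available for related state-space models (Zhang, Zhang, Liu, & Li, 2025). These methods solve equations in accumulated correlations. They do not provide an instantaneous loss that could replace the squared error.

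Rao, Erdogmus, Rao, and Principe (2003) aimed at such a replacement. Their error whitening criterion (EWC) involves no noise statistics, and its algorithm, EWC-LMS, stores only the weights and a window of data. We will see that the loss it descends is still biased. This raises the question of whether a loss of the desired kind exists, and on which sets of filters. In statistical language, we are asking for a strictly consistent loss (Dimitriadis, Fissler, & Ziegel, 2022; Gneiting, 2011; Savage, 1971). We know of no earlier treatment of this question for filters with noisy inputs. Our constructions dispense with both noise variances and their ratio, and our converse results bound what any criterion in each class can achieve.

Section 2 sets up the problem. Section 3 gives exact existence conditions for second-order criteria. Section 4 goes beyond those limits with a quartic loss, and then proves that no criterion covers all gains. Worked cases and conclusions are in Sections 5 and 6.

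## 2. Unbiased criteria

Let $\mathbf x_k=(x_k,\dots,x_{k-M+1})^T$ and $d_k=\mathbf w_T^T\mathbf x_k$. We observe $\hat x_k=x_k+v_k$ and $\hat d_k=d_k+u_k$. An input is *admissible* if it is stationary and ergodic, has zero mean and finite moments of all orders, and $\mathbf R=E[\mathbf x_k\mathbf x_k^T]$ is positive definite. Each noise is i.i.d. with zero mean and finite moments, and $x,u,v$ are independent. The variances $\sigma_v^2,\sigma_u^2>0$ are unknown. For a weight vector $\mathbf w$, put
$$\boldsymbol\varepsilon=\mathbf w_T-\mathbf w,\qquad \hat e_k=\hat d_k-\mathbf w^T\hat{\mathbf x}_k,\qquad \rho_{\hat e}(L)=E[\hat e_k\hat e_{k-L}].$$

Let $\mathbf y_k$ hold the latest $n$ samples of $\hat x$ and of $\hat d$. A *criterion* is a function
$$J(\mathbf w)=E\,\ell(\mathbf w;\mathbf y_k),\tag{1}$$
where $n$ is fixed and each $\ell(\mathbf w;\cdot)$ is measurable with at most polynomial growth. No regularity in $\mathbf w$ is assumed. The criterion is *unbiased on* $\Omega\subset\mathbb R^M$ if $J(\mathbf w)>J(\mathbf w_T)$ for all distinct $\mathbf w,\mathbf w_T\in\Omega$, all admissible inputs and all noises as above. The set $\Omega$ expresses what is known about the system beforehand. All our negative results hold even if only Gaussian noises are allowed.

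Consider first EWC-LMS, with a lag $L\ge M$ and $\psi=\hat e_k^2-\tfrac12(\hat e_k-\hat e_{k-L})^2$. Its weight increment is
$$\eta\,\mathrm{sign}(\psi)\left[\hat e_k\hat{\mathbf x}_k-\tfrac12(\hat e_k-\hat e_{k-L})(\hat{\mathbf x}_k-\hat{\mathbf x}_{k-L})\right].\tag{2}$$
This is a gradient step for $E|\psi|$, whereas the intended cost is $|E\psi|$.

To see the effect, freeze $\mathbf w=\mathbf w_T$ and take Gaussian noises. The two errors are then independent $N(0,\sigma_e^2)$ variables, independent of $x$. Given both, $\hat{\mathbf x}_j$ has mean $-\sigma_v^2\mathbf w_T\hat e_j/\sigma_e^2$ for $j=k,k-L$. In polar coordinates $\psi=r^2\sin(2\theta+\pi/4)/\sqrt2$, so Eq. (2) has mean
$$-\eta\sigma_v^2\mathbf w_T\frac{E|\psi|}{\sigma_e^2}=-\frac{2\sqrt2}{\pi}\,\eta\sigma_v^2\mathbf w_T.\tag{3}$$
This is about 90% of the corresponding drift of LMS. Thus a nonzero true filter is not a stationary point, contrary to the premise of Theorem 2 of Rao et al. (2003).

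We will work mostly in the frequency domain. Write $W(\omega)=\sum_jw_je^{-\mathrm ij\omega}$, let $\langle\cdot\rangle$ be the average over $\omega$, and let $S$ be the input spectrum, read as a measure when necessary. Every positive, continuous, even $S$ belongs to an admissible Gaussian input.

A criterion is *quadratic* if $\ell$ is a polynomial of degree at most two in the data. Such criteria are exactly those of the form
$$\begin{gathered}J(\mathbf w)=\langle q_{\mathbf w}(W_T)S\rangle+\sigma_v^2\langle A_{\mathbf w}\rangle+\sigma_u^2\langle C_{\mathbf w}\rangle+J_0(\mathbf w),\\ q_{\mathbf w}(z)=A_{\mathbf w}+\mathrm{Re}(\bar B_{\mathbf w}z)+C_{\mathbf w}|z|^2.\end{gathered}\tag{4}$$
Here $A_{\mathbf w},B_{\mathbf w},C_{\mathbf w}$ are trigonometric polynomials of bounded degree with real Fourier coefficients, and $A_{\mathbf w},C_{\mathbf w}$ are even. They collect the coefficients of the products $\hat x\hat x$, $\hat x\hat d$ and $\hat d\hat d$, and $J_0$ is the constant term.

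The subclass closest to EWC consists of the *error correlation criteria*
$$J(\mathbf w)=\sum_{L=0}^{L_0}c_L(\mathbf w)\rho_{\hat e}(L).\tag{5}$$
It contains the MSE, the TLS cost and $E\psi$.

**Lemma 1.** *If a quadratic criterion is unbiased on $\Omega$, then $\langle A_{\mathbf w}\rangle$, $\langle C_{\mathbf w}\rangle$ and $J_0(\mathbf w)$ are constant on $\Omega$.*

**Proof.** Replace $x$ by $\tau x$ in $J(\mathbf w)>J(\mathbf w_T)$ and let $\tau\to0$. Then exchange the two filters. The sum of the last three terms of $J$ in Eq. (4) must agree at the two filters, for all variances. □

For $\mathbf h\ne\mathbf 0$ with frequency response $H$, and $1<G<\infty$, define
$$g=|H|^2,\qquad \lambda=\frac{\max|H|}{\min|H|}\in[1,\infty],\qquad \Sigma_G=\{t\mathbf h:1\le t\le G\}.$$
We call a filter *dispersive* if it has at least two nonzero taps. This is equivalent to $\lambda>1$, because the autocorrelation of the taps is nonzero at the lag separating the first nonzero tap from the last.

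## 3. Existence analysis

**Theorem 1.** *Let $\Omega$ be a compact set of at least two dispersive filters. An error correlation criterion unbiased on $\Omega$ exists if and only if there is a level $c$ with*
$$\min_\omega|W|^2<c<\max_\omega|W|^2\qquad\text{for all }\mathbf w\in\Omega.\tag{6}$$
*For dispersive $\mathbf h$ and $\Omega=\Sigma_G$, the condition is $G<\lambda$.*

**Proof.** With $Q_{\mathbf w}=\sum_Lc_L(\mathbf w)\cos L\omega$, Eq. (5) becomes
$$J(\mathbf w)=\langle Q_{\mathbf w}|W_T-W|^2S\rangle+\sigma_v^2\langle Q_{\mathbf w}|W|^2\rangle+\sigma_u^2\langle Q_{\mathbf w}\rangle.\tag{7}$$
Suppose $J$ is unbiased. By Lemma 1 the last two averages are constant, so the first is positive for every positive $S$ whenever $\mathbf w_T\neq\mathbf w$. Hence $Q_{\mathbf w}$ is nonnegative and has only finitely many zeros. The constant $c=\langle Q_{\mathbf w}|W|^2\rangle/\langle Q_{\mathbf w}\rangle$ then satisfies Eq. (6).

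Conversely, assume Eq. (6). Let $\xi$ be $|W|^2-c$ divided by a constant large enough that $|\xi|<1$ throughout $\Omega$. Put
$$a_m^\pm(\mathbf w)=\pm\langle\xi(1\pm\xi)^m\rangle.$$
These functions are continuous, and $a^\pm_{m+1}-a^\pm_m=\langle\xi^2(1\pm\xi)^m\rangle\ge0$. Both tend to infinity with $m$, since $\xi$ takes both signs. By compactness, one $m$ makes both positive on all of $\Omega$.

Let $Q_{\mathbf w}$ be $a_m^+(1-\xi)^m+a_m^-(1+\xi)^m$, scaled to have average one. Then $Q_{\mathbf w}>0$ and $\langle\xi Q_{\mathbf w}\rangle=0$. The noise terms of Eq. (7) therefore add up to $c\sigma_v^2+\sigma_u^2$, and
$$J(\mathbf w)-J(\mathbf w_T)\ge(\min_\omega Q_{\mathbf w})\,\boldsymbol\varepsilon^T\mathbf R\boldsymbol\varepsilon.$$
On $\Sigma_G$, Eq. (6) reads $G^2\min g<c<\max g$. □

A known gain crossover level can thus take the place of the noise ratio in TLS. A single lag may be enough. Let $\rho_{\mathbf w}(L)=\sum_jw_jw_{j+L}$ with $0<L<M$. By Eq. (7),
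$$J(\mathbf w)=\rho_{\hat e}(0)+\gamma(\mathbf w)\rho_{\hat e}(L),\qquad \gamma(\mathbf w)=\frac{c-\|\mathbf w\|^2}{\rho_{\mathbf w}(L)},\tag{8}$$
is unbiased on the open set where $|\gamma|<1$. It equals $(1+\gamma)E[\hat e_k^2+\beta(\hat e_k-\hat e_{k-L})^2]$ with $\beta=-\gamma/(2+2\gamma)$. So the EWC form does yield an unbiased criterion once it is normalized, $\beta$ depends on the weights, and the lag is shorter than the filter.

The next result shows that general quadratic criteria cover exactly twice the gain range in decibels, however long their window.

**Theorem 2.** *Let $\mathbf h\ne\mathbf0$ and $1<G<\infty$. If $G\ge\lambda^2$, no quadratic criterion is unbiased on $\Sigma_G$. If $G<\lambda^2$, some quadratic criterion, smooth in $\mathbf w$, is unbiased on an open subset of $\mathbb R^M$ containing $\Sigma_G$.*

**Proof.** Let $G\ge\lambda^2$ and suppose $J$ is unbiased on $\Sigma_G$. With $c=(\max g+G\min g)/2$, define
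$$S_0=\frac{G-c/g}{G-1},\qquad S_1=\frac{c/g-1}{G-1}.$$
These functions are nonnegative with finitely many zeros, so they are spectra of admissible Gaussian inputs. They satisfy
$$S_0+S_1=1,\qquad g(S_0+GS_1)=c.\tag{9}$$
Let $f_0(t)=J(t\mathbf h)-J(\mathbf h)$, computed for true filter $\mathbf h$ and spectrum $S_0$. Let $f_1(t)=J(t\mathbf h)-J(G\mathbf h)$, computed for true filter $G\mathbf h$ and spectrum $S_1$. Then $f_0(1)=f_1(G)=0$, and $f_0+f_1>0$ on $[1,G]$.

Fix $1\le t<t'\le G$, and let $\Delta$ denote the increment from $t$ to $t'$. Put $p(s)=q_{t'\mathbf h}(sH)-q_{t\mathbf h}(sH)$. Lemma 1 gives $\langle\Delta A\rangle=\langle\Delta C\rangle=0$. Since the input spectrum is arbitrary, $p(t)\ge0\ge p(t')$ at every frequency. Comparing leading coefficients and the values at $0$ and $t$ shows that
$$p(s)=\frac st\,p(t)+(s-t)\left(sg\,\Delta C-\frac{\Delta A}{t}\right).\tag{10}$$
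Put $V(t)=-\langle gC_{t\mathbf h}\rangle$. Averaging Eq. (10) at $s=t'$ gives
$$0\le\langle p(t)\rangle/t\le(t'-t)\Delta V.\tag{11}$$
Now $\Delta f_0=\langle p(1)S_0\rangle$ and $\Delta f_1=\langle p(G)S_1\rangle$. In the following combination, the terms in $\Delta A$ and $\Delta C$ cancel by Eq. (9):
$$(G-t)\Delta f_0-(t-1)\Delta f_1=\frac1t\big\langle p(t)[(G-t)S_0-G(t-1)S_1]\big\rangle\le G(t'-t)\Delta V.$$
Add these inequalities over a partition $1=t_0<\dots<t_m=G$ and sum by parts. Since $\Delta V\ge0$,
$$\sum_{i=1}^m(t_i-t_{i-1})(f_0+f_1)(t_i)\le G\,[V(G)-V(1)]\max_i(t_i-t_{i-1}).\tag{12}$$
By the Baire category theorem, some set $\{f_0+f_1>\delta\}$ with $\delta>0$ is dense in a subinterval. Take ever finer partitions whose points in that subinterval belong to this set. The left side of Eq. (12) stays away from zero while the right side tends to zero, a contradiction.

Now let $G<\lambda^2$, so that $g$ is not constant. Let $P_1$ and $P_2$ be $g(\max g-g)^m$ and $g^{m+1}$, each scaled to have average one. As $m\to\infty$, we have $\langle gP_1\rangle\to\min g$ and $\langle gP_2\rangle\to\max g$. Fix $m$ such that
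$$\mu=\frac{\langle gP_2\rangle-G\langle gP_1\rangle}{\langle g\rangle}>0,$$
and set
$$a=GP_1-P_2+\mu,\qquad b=(P_1-P_2)/g,\qquad l(z)=a-b\,\mathrm{Re}(\bar Hz).$$
Both $a$ and $b$ are polynomials in $g$, and $\langle ga\rangle=\langle gb\rangle=0$. For $1\le s\le G$,
$$l(sH)=(G-s)P_1+(s-1)P_2+\mu\ge\mu.\tag{13}$$

We adapt the tangent construction of Savage (1971). With $K=G\max|b|$, let
$$F(z)=-\tfrac12|z|^2l(z)-K[\mathrm{Im}(\bar Hz)]^2,$$
$$q_{\mathbf w}(z)=F(W)+DF(W)(z-W)+C_{\mathbf w}|z-W|^2,$$
where $DF$ is the real derivative. Take
$$C_{\mathbf w}=\frac{\mathbf w^T\mathbf h}{\|\mathbf h\|^2}\,gb+\theta(\mathbf w)(g-\langle g\rangle),$$
with a scalar $\theta$ to be chosen. Together with $J_0=0$, this defines a criterion of the form (4) in which $\langle C_{\mathbf w}\rangle=0$.

Since $A_{\mathbf w}=q_{\mathbf w}(0)$, the equation $\langle A_{\mathbf w}\rangle=0$ is linear in $\theta$. Its coefficient $\langle(g-\langle g\rangle)|W|^2\rangle$ is positive near $\Sigma_G$, so there it has a unique smooth solution $\theta(\mathbf w)$. For $\mathbf w=t\mathbf h$ and $\theta=0$, direct substitution gives $A_{\mathbf w}=t^2ga/2$, which has average zero. Hence $\theta$ vanishes on $\Sigma_G$.

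The noise terms are now absent, and $J(\mathbf w)-J(\mathbf w_T)=\langle[q_{\mathbf w}(W_T)-F(W_T)]S\rangle$. With $\zeta=W_T-W$, the bracket equals
$$\left(C_{\mathbf w}+\tfrac12l(W_T)\right)|\zeta|^2-b\,\mathrm{Re}(\bar W\zeta)\,\mathrm{Re}(\bar H\zeta)+K[\mathrm{Im}(\bar H\zeta)]^2.\tag{14}$$
Regard Eq. (14) as a quadratic form in a free variable $\zeta\in\mathbb C$. For $\mathbf w=t\mathbf h$ and $\mathbf w_T=s\mathbf h$ in $\Sigma_G$, it is
$$\tfrac12l(sH)|\zeta|^2+(K+tb)[\mathrm{Im}(\bar H\zeta)]^2\ge\tfrac\mu2|\zeta|^2.$$
Its coefficients are continuous in $(\omega,\mathbf w,\mathbf w_T)$. By compactness, it is at least $\mu|\zeta|^2/4$ when both filters lie in a small neighborhood of $\Sigma_G$. There $J(\mathbf w)-J(\mathbf w_T)\ge\frac\mu4\boldsymbol\varepsilon^T\mathbf R\boldsymbol\varepsilon$. □

## 4. Criterion extensions

*A quartic criterion.* The obstruction in Theorem 2 can be overcome by squaring moment conditions, as in the generalized method of moments (Hansen, 1982). Squaring creates a new noise bias, which we remove exactly. The correction follows Stefanski (1989) and Nakamura (1990), with the unknown variances replaced by estimates from separate parts of the window.

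Consider the products
$$\begin{aligned}&\hat e_k\hat x_{k-j}, && |j|\le2M,\ j\notin\{0,\dots,M-1\},\\ &\hat e_k\hat d_{k-j}, && 0<|j|<M,\\ &(w_i\hat e_{k+j}-w_j\hat e_{k+i})\hat x_k, && 0\le i<j<M.\end{aligned}\tag{15}$$
None of them contains the square of a data sample. Fix $N\ge5M$. The average of the $\alpha$th product over $k=1,\dots,N$ is therefore $m_\alpha=\frac12\mathbf y^T\mathbf B_\alpha\mathbf y$, where $\mathbf y$ holds the samples involved and $\mathbf B_\alpha$ is symmetric with zero diagonal.

For dispersive $\mathbf w$ and another block of $N$ consecutive times, put
$$\hat\sigma_v^2=\frac{\sum_k\sum_{L=1}^{M-1}\rho_{\mathbf w}(L)\hat e_k\hat e_{k-L}}{N\sum_{L=1}^{M-1}\rho_{\mathbf w}(L)^2},\qquad \hat\sigma_u^2=\frac1N\sum_k\hat e_k^2-\|\mathbf w\|^2\hat\sigma_v^2.$$
Matching residual correlations in this way is familiar from the Frisch scheme (Guidorzi et al., 2008). Let $\hat{\mathbf D}$ be the diagonal matrix with $\hat\sigma_v^2$ in the input positions of $\mathbf y$ and $\hat\sigma_u^2$ in the output positions. Compute two copies $\hat{\mathbf D}_1,\hat{\mathbf D}_2$ so that they and $\mathbf y$ use disjoint samples. The loss, whose window has length $3N+O(M)$, is
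$$\ell_N=\sum_\alpha\left[m_\alpha^2-\tfrac12(\mathbf B_\alpha\mathbf y)^T(\hat{\mathbf D}_1+\hat{\mathbf D}_2)\mathbf B_\alpha\mathbf y+\tfrac12\mathrm{Tr}(\mathbf B_\alpha\hat{\mathbf D}_1\mathbf B_\alpha\hat{\mathbf D}_2)\right].\tag{16}$$

**Theorem 3.** *The criterion $J_N=E\ell_N$ takes the same value with noisy data as with noise-free data. Moreover:*

*(a) Let $\Omega$ be a compact set of dispersive filters and let $0<\kappa\le1$. For $N\ge C_\Omega\kappa^{-2}$, $J_N$ is unbiased on $\Omega$ for the admissible inputs satisfying $\mathbf R\succeq\kappa\,(Ex_k^4)^{1/2}\mathbf I$.*

*(b) If $1<\lambda<\infty$ and $G<\infty$, then for all sufficiently large $N$, $J_N$ is unbiased on $\Sigma_G$ for all admissible inputs.*

**Proof.** Let a bar denote evaluation on noise-free data, let $\mathbf D$ be the true noise covariance of $\mathbf y$, and drop the index $\alpha$. The noise samples are independent and $\mathbf B$ has zero diagonal, so
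$$E[m^2\mid x]=\bar m^2+(\mathbf B\bar{\mathbf y})^T\mathbf D\mathbf B\bar{\mathbf y}+\tfrac12\mathrm{Tr}(\mathbf{BDBD}).$$
Given $x$, the quantities $\mathbf y,\hat{\mathbf D}_1,\hat{\mathbf D}_2$ are independent, and $E[\hat{\mathbf D}_i\mid x]=\mathbf D+\bar{\mathbf D}_i$. With $\bar{\mathbf D}=(\bar{\mathbf D}_1+\bar{\mathbf D}_2)/2$, the other two terms of Eq. (16) have conditional means
$$-(\mathbf B\bar{\mathbf y})^T(\mathbf D+\bar{\mathbf D})\mathbf B\bar{\mathbf y}-\mathrm{Tr}(\mathbf B(\mathbf D+\bar{\mathbf D})\mathbf{BD})$$
and
$$\tfrac12\mathrm{Tr}(\mathbf{BDBD})+\mathrm{Tr}(\mathbf B\bar{\mathbf D}\mathbf{BD})+\tfrac12\mathrm{Tr}(\mathbf B\bar{\mathbf D}_1\mathbf B\bar{\mathbf D}_2).$$
Every term containing $\mathbf D$ cancels in the sum. Thus $E[\ell_N\mid x]=\bar\ell_N$, and in particular $J_N(\mathbf w_T)=0$.

Below, $C$ denotes constants depending only on $\Omega$, with $\Omega=\Sigma_G$ in case (b). Define
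$$\tilde r_j=\frac1N\sum_{k=1}^{N-|j|}x_kx_{k+|j|},\qquad p=\tilde r_0,\qquad \tilde{\mathbf R}=(\tilde r_{i-j})_{0\le i,j<M},\qquad c_j=\sum_l\varepsilon_l\tilde r_{j-l}.$$
Note that $Ep^2\le Ex_k^4\le NEp^2$. Up to end effects, the three kinds of averages $\bar m_\alpha$ equal
$$c_j,\qquad \sum_iw_{T,i}\,c_{i+j},\qquad w_ic_j-w_jc_i.\tag{17}$$
The end effects consist of a bounded number of terms $\varepsilon_lx_kx_{k'}/N$ with bounded coefficients. Their mean square is at most $C\|\boldsymbol\varepsilon\|^2Ep^2/N$.

The linear map from an arbitrary vector $(c_j)_{|j|\le2M}$ to the list (17) is injective. Indeed, if the first and third groups vanish, then $c$ is a multiple $\tau\mathbf w$, padded with zeros. If the second group also vanishes, then $\tau W\overline{W_T}$ is constant. A product of Laurent polynomials with at least two terms each is not constant, so $\tau=0$.

By compactness of $\Omega\times\Omega$, the smallest singular value of this map is at least some $\delta>0$. Since $(c_0,\dots,c_{M-1})^T=\tilde{\mathbf R}\boldsymbol\varepsilon$, the list (17) has norm at least $\delta\|\tilde{\mathbf R}\boldsymbol\varepsilon\|$.

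It remains to bound the last two terms of $\bar\ell_N$. Each $\mathbf B$ has $O(N)$ rows, with a bounded number of nonzero entries of size $O(1/N)$ per row. Hence
$$\|\mathbf B\bar{\mathbf y}\|^2\le\frac{Cp_0}{N},\qquad \mathrm{Tr}(\mathbf B^2)\le\frac CN,\qquad \|\bar{\mathbf D}_i\|\le C\|\boldsymbol\varepsilon\|^2p_i.$$
Here each of $p_0,p_1,p_2$ is $1/N$ times a sum of at most $2N$ consecutive values $x_k^2$, so $Ep_i^2\le4Ep^2$ by stationarity. The Cauchy–Schwarz inequality and the boundedness of $\boldsymbol\varepsilon$ now give
$$J_N(\mathbf w)\ge\frac{\delta^2}{2}E\|\tilde{\mathbf R}\boldsymbol\varepsilon\|^2-\frac CN\|\boldsymbol\varepsilon\|^2Ep^2.\tag{18}$$

In case (a), $E\tilde{\mathbf R}$ is the entrywise product of $\mathbf R$ and the positive semidefinite matrix $(1-|i-j|/N)$, whose diagonal entries are one. The Schur product theorem gives $E\tilde{\mathbf R}\succeq\kappa(Ex_k^4)^{1/2}\mathbf I$. By Jensen's inequality,
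$$E\|\tilde{\mathbf R}\boldsymbol\varepsilon\|^2\ge\kappa^2\|\boldsymbol\varepsilon\|^2Ep^2.\tag{19}$$
In case (b), $\boldsymbol\varepsilon$ is a multiple of $\mathbf h$. Parseval's identity gives $\mathbf h^T\tilde{\mathbf R}\mathbf h\ge p\min g\ge p\|\mathbf h\|^2/\lambda^2$, so Eq. (19) holds with $\kappa=\lambda^{-2}$.

In both cases the right side of Eq. (18) is positive for $\boldsymbol\varepsilon\neq\mathbf 0$ once $N>2C/(\delta\kappa)^2$. □

The condition in (a) amounts to a bound on the kurtosis and eigenvalue spread of the input. It allows white Gaussian inputs, for which $\rho_{\hat e}(L)$ vanishes identically in $\mathbf w$ at every lag $L\ge M$. Prior knowledge enters Eq. (16) only through $N$.

*Criteria for all gains.* One might hope that a more elaborate nonlinearity would remove the need for any prior bound. To rule this out, we first compare inputs. Take $n\ge2$ without loss of generality, and let $\mathbf X$ hold the $n'=n+M-1$ input samples that determine the noise-free window.

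**Lemma 2.** *Let $x$ be admissible, let $x^\circ$ be an admissible Gaussian input with a positive continuous spectrum, and let $D\ge1$. There is a constant $\Theta$ such that $Ef(\mathbf X)\le\Theta Ef(\mathbf X^\circ)$ for every polynomial $f$ of degree at most $D$ whose mean is nonnegative under all admissible inputs.*

**Proof.** Let $\chi_j$ be the orthonormal Legendre polynomials on $[-1,1]$. The kernel $\mathcal K(a,b)=\sum_{j\le D}\chi_j(a)\chi_j(b)1_{\{|b|\le1\}}$ satisfies $\int\mathcal K(a,b)b^jdb=a^j$ for $0\le j\le D$. Hence
$$\varphi(\mathbf b)=E\prod_{i=1}^{n'}\mathcal K(X_i,b_i)$$
is a bounded signed density on $[-1,1]^{n'}$ with the same moments as $\mathbf X$ up to degree $D$. By stationarity, its marginals on the first and last $n'-1$ coordinates agree.

Let $\varphi^\circ$ be the density of $\mathbf X^\circ$. For small $\tau>0$, $(1+\tau)\varphi^\circ-\tau\varphi$ is a strictly positive probability density with the same marginal property. It is therefore the window density of a stationary Markov chain of order $n'-1$, whose transition law is the conditional law of the newest coordinate. The transition density is positive, so the chain is ergodic. It has zero mean, finite moments and nonsingular $\mathbf R$, so it is admissible. Consequently $(1+\tau)Ef(\mathbf X^\circ)-\tau Ef(\mathbf X)\ge0$. □

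**Theorem 4.** *Let $\mathbf h\ne\mathbf 0$, and let $I$ be an infinite set of consecutive integers. No criterion of the form (1) is unbiased on $\{2^i\mathbf h:i\in I\}$. In particular, none is unbiased on $\{t\mathbf h:t\ge1\}$ or on $\{t\mathbf h:0<t\le1\}$.*

**Proof.** Suppose there is one, and take Gaussian noises. Let $\mathbf z(s,\mathbf X)$ be the noise-free window when the true filter is $s\mathbf h$. Call a polynomial $f$ *null* if $Ef(\mathbf z(s,\mathbf X))=0$ for all real $s$ and all admissible inputs.

*Step 1: reduction to a polynomial.* Fix $i_0\in I$, let $\mathbf n$ be the noise in the window, and put
$$\phi_i(\mathbf z)=E[\ell(2^i\mathbf h;\mathbf z+\mathbf n)-\ell(2^{i_0}\mathbf h;\mathbf z+\mathbf n)].$$
As a Gaussian convolution, $\phi_i$ is entire in $\mathbf z$, and its derivatives grow at most polynomially on real arguments. It is smooth in the variances and satisfies
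$$\partial\phi_i/\partial\sigma_v^2=\tfrac12\nabla_x^2\phi_i,\qquad \partial\phi_i/\partial\sigma_u^2=\tfrac12\nabla_d^2\phi_i,\tag{20}$$
where the Laplacians act on the input and output coordinates respectively.

If all homogeneous Taylor terms at $\mathbf z=\mathbf 0$ were null, an i.i.d. $\pm1$ input would give all our filters the same cost. So let $D$ be the least degree at which a term is not null, for some $i$ and some variances. Fix these variances, and let $f_i$ be the term of degree $D$ in $\phi_i$.

The terms of lower degree are null for all variances. Differentiating them and using Eq. (20), we find that
$$(\nabla_x^2)^mf_i\ \text{ and }\ (\nabla_d^2)^mf_i\ \text{ are null for all }m\ge1.\tag{21}$$
Apply unbiasedness with true filter $2^j\mathbf h$ and input $\tau x$. Dividing by $\tau^D$ and letting $\tau\downarrow0$ gives
$$\Gamma(i,j;x):=E(f_i-f_j)(\mathbf z(2^j,\mathbf X))\ge0.\tag{22}$$

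It suffices to prove $\Gamma\equiv0$. Since $f_{i_0}=0$, each polynomial $s\mapsto Ef_i(\mathbf z(s,\mathbf X))$ would then vanish at infinitely many points. Every $f_i$ would be null, contradicting the choice of $D$.

If $D=0$, exchanging $i$ and $j$ in Eq. (22) gives $\Gamma\equiv0$. If $D$ is odd, replacing $x$ by $-x$ does so. Assume therefore that $D=2\nu$ with $\nu\ge1$.

*Step 2: two inputs that resemble noise.* Let $x^{(1)}$ be white Gaussian with unit variance. Let $x^{(2)}$ be Gaussian with a positive continuous spectrum, chosen so that $n$ consecutive samples of $\mathbf h^T\mathbf x_k$ have identity covariance.

Such a spectrum exists. Otherwise, separate $(1,0,\dots,0)$ from the convex cone of vectors $(\langle gS\cos j\omega\rangle)_{0\le j<n}$. This gives a nonzero cosine polynomial $Q$ with $\langle Q\rangle\le0$ and $\langle QgS\rangle\ge0$ for all positive $S$. The second property forces $Q\ge0$, contradicting the first.

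For a centered Gaussian vector with covariance $\boldsymbol\Phi$, the mean of a polynomial $f$ is $[\exp(\tfrac12\partial^T\boldsymbol\Phi\partial)f](\mathbf0)$. Under $x^{(1)}$ the exponent is $\frac12\nabla_x^2+s\mathcal L_1+s^2\mathcal L_2$, where the $\mathcal L$'s are fixed homogeneous second-order operators. By Eq. (21), replacing $f_i$ by $\exp(-\frac12\nabla_x^2)f_i$ does not change its mean. Thus
$$Ef_i(\mathbf z(s,\mathbf X^{(1)}))=\frac{(s\mathcal L_1+s^2\mathcal L_2)^\nu f_i}{\nu!}.$$
Under $x^{(2)}$ the exponent is $\mathcal L_0'+s\mathcal L_1'+\frac12s^2\nabla_d^2$, and in the same way
$$Ef_i(\mathbf z(s,\mathbf X^{(2)}))=\frac{(\mathcal L_0'+s\mathcal L_1')^\nu f_i}{\nu!}.$$
After division by $s^\nu$, the first mean is a polynomial in $s$ and the second is a polynomial in $1/s$, each of degree at most $\nu$.

Put $r_\alpha(i,j)=2^{-j\nu}\Gamma(i,j;x^{(\alpha)})$ for $\alpha=1,2$. There are therefore polynomials $a_i,b_i$ of degree at most $\nu$ such that
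$$r_1(i+1,j)-r_1(i,j)=a_i(2^{j-i}),\qquad r_2(i,j)-r_2(i+1,j)=b_i(2^{i+1-j}).\tag{23}$$
By Eq. (22) and Lemma 2, with $\Theta$ independent of $i$ and $j$,
$$0\le r_1\le\Theta r_2,\qquad 0\le r_2\le\Theta r_1,\qquad r_1(j,j)=r_2(j,j)=0.\tag{24}$$
Taking $j=i$ and $j=i+1$ in Eq. (23) shows that each of $a_i,b_i$ has a zero in $[1,2]$.

*Step 3: these polynomials vanish.* Let $\|\cdot\|$ be the sum of the absolute coefficients, and let $C$ denote constants depending only on $\nu$ and $\Theta$. For $j\le i$, sum Eq. (23) starting from the diagonal and apply Eq. (24). Two nonnegative numbers differ by at most their maximum, so
$$|a_i(2^{j-i})|\le\Theta\sum_{l=j}^i|b_l(2^{l+1-j})|,\qquad |b_i(2^{i+1-j})|\le\Theta\sum_{l=j}^i\|a_l\|.\tag{25}$$
Use the first inequality for $j=i-\nu,\dots,i$. Lagrange interpolation gives
$$\|a_i\|\le C\max_{i-\nu\le l\le i}\|b_l\|.$$
Use the second for $i+1-j=m,\dots,m+\nu$, where $m\ge1$, and interpolate $\tau\mapsto b_i(2^m\tau)$ at $1,2,\dots,2^\nu$. Every nonconstant coefficient of $b_i$ gains a factor of at most $2^{-m}$. The constant coefficient is controlled by the others, because $b_i$ has a zero in $[1,2]$. Hence
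$$\|b_i\|\le C(m+\nu)2^{-m}\max_{i-m-\nu<l\le i}\|a_l\|.$$
Let $U_i=\|a_i\|+\|b_i\|$. For a sufficiently large fixed $m$, with $K=m+2\nu$, the last two bounds imply the first of the inequalities
$$U_i\le\tfrac12\max_{i-K\le l\le i}U_l,\qquad U_i\le\tfrac12\max_{i\le l\le i+K}U_l.\tag{26}$$
The second follows by symmetry. Replacing $r_1(i,j),r_2(i,j)$ by $r_2(-i,-j),r_1(-i,-j)$ preserves Eqs. (23) and (24), with $a_i,b_i$ replaced by $b_{-i-1},a_{-i-1}$. Each inequality holds whenever all the $U_l$ in it are defined.

In any block of $2K+1$ consecutive indices, an index maximizing $U$ has at least $K$ neighbors on one side within the block. By Eq. (26) the maximum is zero. So all $a_i$ vanish, $r_1\equiv0$, and Lemma 2 gives $\Gamma\equiv0$. □

For dispersive $\mathbf h$, Theorem 4 does not reflect a lack of identifiability, since Theorems 1 and 3 distinguish any two positive gains. The obstacle is that one loss with a fixed window must handle all of them.

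## 5. System identification and inverse modeling

*A system with unknown gain.* Theorems 1–4 give the following complete answer for a dispersive filter known up to a gain in $[1,G]$. When $\lambda=\infty$, the existence claims in all rows follow from Theorem 1.

| Class of criteria | An unbiased criterion exists exactly when | For $\mathbf h=(1,0.5)^T$ |
|---|---|---|
| Error correlation | $G<\lambda$ | $G<3$ |
| Quadratic in the data | $G<\lambda^2$ | $G<9$ |
| Degree at most four | $G<\infty$ | $G<\infty$ |
| Any loss as in Eq. (1) | $G<\infty$ | $G<\infty$ |

*Inverse modeling.* The control example of Rao et al. (2003) requires estimating $\mathbf w_T=(1,0.8,-0.5,-0.3)^T$, with the noisy plant output serving as the filter input. Assume that the noise-free plant output is admissible. Here $\|\mathbf w_T\|^2=1.98$ and $\rho_{\mathbf w_T}(2)=-0.74$. Eq. (8) with $L=2$ and any $c\in(1.24,2.72)$ is therefore unbiased on an open set containing $\mathbf w_T$, at every signal-to-noise ratio. Its instantaneous gradient costs $O(M)$ operations. Moreover $W_T(\pi)=0$, so $\lambda=\infty$, and error correlation criteria with enough lags cover any finite gain range for this filter.

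## 6. Conclusions

We have studied when an expected finite-window loss can be minimized by the true FIR filter without any knowledge of the white noise variances. On compact sets of dispersive filters, error correlation criteria succeed exactly when the magnitude responses cross a common level. For an unknown gain, quadratic criteria reach the square of the ripple and no further, degree four covers every finite range, and no loss of polynomial growth covers an infinite one.

The negative results concern criteria that must work at all signal-to-noise ratios, and they do not apply to algorithms that accumulate auxiliary statistics. The positive results locate the global minimum and do not exclude other local minima. It remains open whether the input condition in Theorem 3(a) can be removed on general compact sets.
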